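# THE EXACT COST OF MASS SHIFTING AND BIAS REVERSAL IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ range over the univariate $C^4$ densities with bounded support. Fix an estimator with a bounded, compactly supported, symmetric nonnegative kernel and bandwidth proportional to $n^{-1/5}$. A second estimator *shifts mass* if, for every $f$, its mean is at most that of the first where $f$ is locally convex and at least that of the first where $f$ is locally concave. It *reverses bias* if these inequalities hold relative to $f$ itself. Under either requirement, the least possible limits of $n^{4/5}$MSE and $n^{4/5}$MISE are found at every $f$, among all estimators, linear or not. The MISE limit is always positive, and a nonlinear estimator attains both limits for all $f$ simultaneously. Where $ff''\ne0$, bias reversal costs exactly $(320/e^4)^{1/5}\cong1.424$ times the asymptotic MSE of the optimally tuned Epanechnikov estimator. For linear estimators the factor is $2^{6/5}\cong2.297$.

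*Key words and phrases:* Bias reversal, convex order, higher order kernels, information inequality, negative kernel mass.

## 1. Introduction

The observations $X_1,\dots,X_n$ are i.i.d. with density $f$ in $\mathcal F$, the class of densities in $C^4(R)$ with bounded support. $E_f$ denotes expectation under $f$, and $\|\cdot\|$ is the norm of $L^2(R)$. For an estimator $T_n(x)$, write $\mathrm{MSE}(x)=E_f\{T_n(x)-f(x)\}^2$ and $\mathrm{MISE}=\int\mathrm{MSE}(x)dx$. An estimator is *linear* if it equals $(1/n)\sum K_n(x,X_i)$ for a nonrandom function $K_n$.

A symmetric nonnegative kernel has positive bias where $f$ is convex and negative bias where $f$ is concave. Sturgeon (1996) proved that appending negative side lobes, of any total mass $-U$, moves the mean of the estimator against this bias, for every $n$ and every $f$ in $\mathcal F$. He described this both as a shift of expected mass and as a reversal of the direction of bias. His propositions give the sign of the *change* in the mean, and the bias itself need not change sign, so the two terms are kept apart here. He then studied MISE reduction when the original kernel stays on its optimal bandwidth, which is of order $n^{-1/5}$.

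Three questions measure how far these results can be taken. (1) How much negative mass is needed to change the sign of the bias for every $f$? (2) How small can the error of a mass shifting or bias reversing estimator be, if any method is allowed? (3) Is a kernel with negative mass the best method?

Question (1) is settled in Section 2 by an elementary argument. Questions (2) and (3) are the main subject. Section 3 gives a lower bound at each individual $f$, so that the rate $n^{-4/5}$ cannot be improved at even one density. Section 4 evaluates the bound, and Section 5 constructs an estimator that attains it. The answer to Question (3) is no. Consider a point where $ff''\neq0$ and Sturgeon's uniform kernel is on its MSE-optimal bandwidth. Asymptotically, the best linear mass shift leaves about 59.6% of that kernel's MSE, and the best mass shift of any kind leaves about 8.6%. For bias reversal, the exact factors relative to the Epanechnikov (1969) estimator are $2^{6/5}$ and $(320/e^4)^{1/5}$. Both exceed 1.

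The closest earlier work is Dümbgen (2003), who used kernels whose bias has a known sign on convex functions to build optimal confidence bands. The kernel $K_0$ below and its least favorable perturbation are his, so the linear factor $2^{6/5}$ is essentially a consequence of his calculation. Cai, Low and Xia (2013) and Cai and Low (2015) obtained benchmarks at individual convex functions, up to constant factors. Low (1995) and Derumigny and Schmidt-Hieber (2023) studied constraints on the size of the bias rather than on its sign.

Several tools are also borrowed. The two-point inequality in Section 3 is of the type in Chapman and Robbins (1951) and Brown and Low (1996). The pairing of kernels with perturbations follows Donoho and Liu (1991), cf. Juditsky and Nemirovski (2009). Products like the one in Section 5 are familiar from betting methods, cf. Waudby-Smith and Ramdas (2024). What appears to be new is the exact risk over all estimators, its attainment at every $f$ under exact sign constraints, and the resulting suboptimality of kernels.

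## 2. Preliminaries

DEFINITION 2.1. Following Sturgeon (1996), $h[x]=(x-h/2,x+h/2)$. For given $f$, $CU(h)$ is the set of $x$ such that $f''>0$ throughout $h[x]$, and $CD(h)$ is the set of $x$ such that $f''<0$ throughout $h[x]$. Their union is $C_h$. When $f$ and $x$ are given, write
$$p=f(x),\qquad q=|f''(x)|/2 .$$

DEFINITION 2.2. A *base* is a symmetric probability measure $\mu$ with bounded support that either has a bounded density or is the unit mass $\delta_0$. Put
$$b=n^{-1/5},\qquad A_nf(x)=\int f(x+bt)\,\mu(dt).$$
An estimator is any jointly measurable function of $x$ and the sample that has a finite mean under each $f$ in $\mathcal F$. It *shifts mass at width $h$* if, for every $f$ in $\mathcal F$,
$$E_fT_n(x)\le A_nf(x)\ \text{ on } CU(h),\qquad E_fT_n(x)\ge A_nf(x)\ \text{ on } CD(h).\tag{2.1}$$
A sequence $\{T_n\}$ is *mass shifting* if, for each $h>0$, it shifts mass at width $h$ for all large $n$. When $\mu=\delta_0$, it is called *bias reversing*.

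If $\mu$ has a density, $A_nf$ is the mean of the corresponding kernel estimator, and (2.1) is the property established in Sturgeon's Propositions 2.2 and 3.1. As in those propositions, no common bound is placed on the derivatives of $f$. Estimators are not required to be densities.

DEFINITION 2.3. A *kernel* is a bounded measurable function with bounded support and integral 1. Put $M(K)=\int t^2K(t)dt$. The class $\mathcal K(\mu)$ consists of the kernels such that
$$\int vK\le\int v\,d\mu\quad\text{for every convex } v \text{ on } R.$$

Every such kernel has $\int tK=0$. For $K$ in $\mathcal K(\mu)$, the estimator $\hat f_K(x)=(nb)^{-1}\sum K((X_i-x)/b)$ is mass shifting, because a smooth convex function on a compact interval has a convex extension to $R$. Taylor's formula gives
$$n^{4/5}\mathrm{MSE}(x)\to q^2M(K)^2+p\|K\|^2 .\tag{2.2}$$
Conversely, (2.1) for $\hat f_K$ forces $K\in\mathcal K(\mu)$. Indeed, after a constant is added and the sum is multiplied by a small positive number, any smooth $v$ with $v''>0$ agrees on a given compact interval with a member of $\mathcal F$. Such $v$ approximate all convex functions.

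PROPOSITION 2.1. *For a symmetric kernel $K$, let*
$$G(t)=\int(z-t)_+\{\mu(dz)-K(z)dz\}.$$
*Then $G$ is even, and for convex $v$,*
$$\int v\,d\mu-\int vK=\int G\,dv'.\tag{2.3}$$
*Hence $K\in\mathcal K(\mu)$ if and only if $G\ge0$ on $[0,\infty)$.*

PROOF. The signed measure $\mu-K$ is symmetric and annihilates affine functions, so $G$ is even and has bounded support. On a compact interval, $v(z)$ differs by an affine function from the integral of $(z-t)_+$ against $dv'(t)$ over that interval. Fubini's theorem gives (2.3). For necessity, take $v(z)=(z-t)_+$. □

COROLLARY 2.1. *Suppose a symmetric kernel $K$ is nonnegative for $|t|<\alpha$ and nonpositive for $|t|>\alpha$. Then $K\in\mathcal K(\delta_0)$ if and only if $\int|t|K\le0$.*

PROOF. $G$ is nonnegative on $[\alpha,\infty)$ and concave on $[0,\alpha]$, and $G(0)=-\frac12\int|t|K$. □

Sturgeon's kernel $K_w$ spreads mass $1+U$ evenly over $h_1[0]$ and mass $-U$ evenly over the rest of $(\beta h_1)[0]$, where $\beta>1$. It has $\int|t|K_w=h_1(1-U\beta)/4$, so it reverses bias exactly when $U\ge1/\beta$. This is $\beta+1$ times the mass that makes it a kernel of order 4.

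Dümbgen's kernel
$$K_0(t)=3(1-|t|)(1-2|t|)1_{[-1,1]}(t)$$
has $\int|t|K_0=0$ and $M(K_0)=-1/10$. By Corollary 2.1 and Jensen's inequality, every rescaling $K_0(t/c)/c$ lies in every $\mathcal K(\mu)$.

PROPOSITION 2.2. *Let $K\in\mathcal K(\delta_0)$ vanish outside $[-1,1]$. Then $\|K\|^2\ge2$. If the negative part of $K$ has mass at most $U$, where $0<U\le1/3$, then*
$$\|K\|^2\ge\frac{2\{(1+U)^{3/2}+U^{3/2}\}^2}{9U}.$$
*Both bounds are attained.*

PROOF. Define $s,\alpha,\gamma$ by
$$\sqrt s=\frac{(1+U)^{3/2}+U^{3/2}}{3U},\qquad\alpha=\sqrt{(1+U)/s},\qquad\gamma=1-\sqrt{U/s}.$$
The inequality $\alpha\le\gamma$ is equivalent to $U\le1/3$. On $[-1,1]$, let $K_U=s(\alpha-|t|)_+-s(|t|-\gamma)_+$. This kernel has negative mass $U$, satisfies $\int|t|K_U=0$, and has the displayed squared norm. It lies in $\mathcal K(\delta_0)$ by Corollary 2.1.

Write $K_U=s(\alpha-|t|)+s\varphi$, where $\varphi=\min\{(|t|-\alpha)_+,\gamma-\alpha\}$. Since $\int|t|K\le0$,
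$$\int KK_U\ge s\alpha-s(\gamma-\alpha)U=\|K_U\|^2,$$
so $\|K\|\ge\|K_U\|$. At $U=1/3$ we have $\varphi=0$ and $\|K_U\|^2=2$, and the restriction on negative mass is not used. □

## 3. A lower bound for all mass shifting estimators

DEFINITION 3.1. For $p,q>0$, $\mathcal G_q$ is the set of $g\in L^2(R)$ such that $qt^2-g(t)$ is convex. Put
$$D(g)=\int\{g(t)-qt^2\}\mu(dt),$$
$$V(p,q)=\sup_{g\in\mathcal G_q}D(g)_+^2\,e^{-\|g\|^2/p},\qquad L(p,q)=\sup_{g\in\mathcal G_q}\frac{D(g)_+^2}{1+\|g\|^2/p}.$$
When $pq=0$, set $V=L=0$.

Note that $V>0$ whenever $p,q>0$. Take $g(t)=qc^2\phi(t/c)$ with $\phi\in C_c^\infty$, $\phi''\le2$, $\phi(0)>0$ and $c$ large. Also $V$ is measurable, since $\mathcal G_q=q\mathcal G_1$ makes it a supremum of continuous functions on $p,q>0$.

PROPOSITION 3.1. *Fix $h>0$, and suppose $T_n$ shifts mass at width $h$ for all large $n$. Then for every $f\in\mathcal F$ and every $x\in C_h$,*
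$$\liminf_n n^{4/5}\mathrm{MSE}(x)\ge V(p,q).$$
*If the $T_n$ are linear, $V$ may be replaced by $L$.*

PROOF. We may assume $p>0$. The suprema in Definition 3.1 are unchanged if $g$ is restricted to $C_c^\infty$ with $\sup g''<2q$. To see this, first convolve $g$ with a narrow probability density in $C_c^\infty$. This preserves the bound $g''\le2q$ and makes $g$ and $g'$ bounded. Next multiply by $(1-\varepsilon)\zeta(t/c)$, where $\zeta\in C_c^\infty$, $0\le\zeta\le1$ and $\zeta=1$ near 0. The second derivative is now at most $2q(1-\varepsilon)+O(1/c)$. These operations approximate $g$ both in $L^2$ and locally uniformly.

Fix such a $g$ with $D(g)>0$. Let $\sigma$ be the sign of $f''(x)$, and put
$$f_n(y)=\Big(1+\sigma b^3\int g\Big)f(y)-\sigma b^2g\Big(\frac{y-x}{b}\Big).$$
For large $n$, $f_n\in\mathcal F$ and $f_n$ vanishes wherever $f$ does. Moreover, $\sigma f_n''>0$ on $h[x]$. This is clear off the shrinking support of the last term. On that support, $\sigma f''\to2q>\sup g''$ uniformly.

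Since $A_nf_n(x)=p-\sigma b^2D(g)+o(b^2)$, applying (2.1) to $f_n$ gives
$$\sigma E_{f_n}\{p-T_n(x)\}\ge b^2\{D(g)+o(1)\}.\tag{3.1}$$
Let $\xi=f_n/f-1$ and $\chi^2=E_f\xi(X_1)^2$. Because $nb^5=1$,
$$n\chi^2=\int\frac{g(t)^2}{f(x+bt)}dt-b\Big(\int g\Big)^2\to\|g\|^2/p .$$
The Cauchy–Schwarz inequality gives
$$[E_{f_n}\{p-T_n(x)\}]^2=\Big[E_f\Big(\{p-T_n(x)\}\prod_i(1+\xi(X_i))\Big)\Big]^2\le\mathrm{MSE}(x)(1+\chi^2)^n .$$
Together with (3.1), this proves the first assertion. If $T_n$ is linear, the expectation is unchanged when the product is replaced by $1+\sum\xi(X_i)$, whose second moment is $1+n\chi^2$. □

COROLLARY 3.1. *For every mass shifting sequence and every $f\in\mathcal F$,*
$$\liminf_n n^{4/5}\mathrm{MISE}\ge\int V(f(x),|f''(x)|/2)\,dx>0 .$$

PROOF. Each $x$ with $f''(x)\ne0$ lies in some $C_h$, so Fatou's lemma applies. The integral is positive because $\int ff''=-\|f'\|^2\ne0$. □

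Thus, while the original kernel stays on a bandwidth proportional to $n^{-1/5}$, no modification with the mass shifting property can reach the rate $n^{-8/9}$ of fourth order kernels.

## 4. Extremal kernels and exact constants

DEFINITION 4.1. For $K\in\mathcal K(\mu)$ and $\tau>0$,
$$\Phi(K,\tau;p,q)=\tau^2\exp\{-2-2qM(K)/\tau+p\|K\|^2/\tau^2\}.$$
A function $g\in\mathcal G_q$ with bounded support is *matched* if $I=\int g>0$, the kernel $K=g/I$ lies in $\mathcal K(\mu)$, and $\int vK=\int v\,d\mu$ for $v(t)=qt^2-g(t)$.

PROPOSITION 4.1. *Let $p,q>0$. For all $K\in\mathcal K(\mu)$ and $\tau>0$,*
$$V(p,q)\le\Phi(K,\tau;p,q),\qquad L(p,q)\le q^2M(K)^2+p\|K\|^2 .$$
*Now let $g$ be matched, with $K=g/I$ and $D=D(g)$.*

(i) *If $DI=p$, then $V=D^2e^{-\|g\|^2/p}=\Phi(K,D;p,q)$.*

(ii) *If $-qM(K)I=p$, then $L=D^2/(1+\|g\|^2/p)=q^2M(K)^2+p\|K\|^2$.*

PROOF. For any $g\in\mathcal G_q$ and $K\in\mathcal K(\mu)$, Definition 2.3 gives
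$$D(g)\le\int gK-qM(K).\tag{4.1}$$
The bound on $L$ follows by Cauchy–Schwarz. Since $2\int gK/\tau\le\|g\|^2/p+p\|K\|^2/\tau^2$, we also have
$$\log\Phi\ge2\log\tau-2+2D(g)/\tau-\|g\|^2/p .\tag{4.2}$$
When $D(g)>0$, the right side is at least $2\log D(g)-\|g\|^2/p$, which bounds $V$.

For matched $g$, (4.1) becomes $DI=\|g\|^2-qM(K)I$. Substitution gives the last equality in each of (i) and (ii). The bounds just proved then identify the common values as $V$ and $L$. □

In case (ii), the linear estimator $\hat f_K$ attains $L$ at the given $(f,x)$, by (2.2). For comparison, the Epanechnikov estimator on its MSE-optimal bandwidth has
$$n^{4/5}\mathrm{MSE}(x)\to\mathcal E(p,q)=\min_{c>0}\Big\{\frac{q^2c^4}{25}+\frac{3p}{5c}\Big\}=\tfrac15(15/4)^{4/5}p^{4/5}q^{2/5}.$$

PROPOSITION 4.2. *For $\mu=\delta_0$ and $p,q>0$,*
$$V=\tfrac14(12/e)^{4/5}p^{4/5}q^{2/5}=(320/e^4)^{1/5}\,\mathcal E,\qquad L=2^{6/5}\,\mathcal E,$$
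*and both cases of Proposition 4.1 are realized by rescalings of $K_0$.*

PROOF. Let $g(t)=q(c/2-|t|)(c-|t|)$ on $[-c,c]$ and zero elsewhere. Then $g/I=K_0(t/c)/c$. The function $v=qt^2-g$ is convex, and on $[-c,c]$ it is affine in $|t|$. Since $\int|t|K_0=0$, $g$ is matched. Direct integration gives
$$I=qc^3/6,\qquad D=qc^2/2,\qquad\|g\|^2=q^2c^5/15,\qquad M=-c^2/10 .$$
Case (i) holds when $q^2c^5=12p$, and case (ii) holds when $q^2c^5=60p$. □

Next consider Sturgeon's uniform kernel on the bandwidth $h_1=2rn^{-1/5}$, so that $\mu$ is uniform on $[-r,r]$.

DEFINITION 4.2. Let $\rho(\theta)=(2\theta-1)/(3\theta-1)$, which increases from 0 to $1/(3+\sqrt3)$ on $[1/2,1/\sqrt3]$. For $c>0$, determine $(s,\theta)$ from $r=s+c\rho(\theta)$ by taking $\theta=1/\sqrt3$ if $c\le(3+\sqrt3)r$ and $s=0$ otherwise. Put
$$\psi(y)=(\theta c-y)(c-y)1_{[0,c]}(y),\qquad g_c(t)=q\,\psi((|t|-s)_+).$$

PROPOSITION 4.3. *For the uniform base and $p,q>0$, every $g_c$ is matched, and each case of Proposition 4.1 holds for some $c$.*

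PROOF. The even function $v=qt^2-g_c$ is affine on $[s,s+c]$, and its slope jumps upward at both ends of this interval. Elsewhere on $(0,\infty)$, $v''=2q$. So $v$ is convex.

With $\rho=\rho(\theta)$, integration gives
$$\int\psi=\frac{c^3(3\theta-1)}6,\qquad\int y\psi=\frac{\rho c}2\int\psi,\qquad\int\psi-\rho c\,\psi(0)=\frac{c^3(1-3\theta^2)}{6(3\theta-1)} .$$
By the third identity, $K=g_c/I$ has $K(0)\le1/(2r)$, with equality if $s>0$. Thus $K$ and $\mu$ agree on $(-s,s)$ and give the same mass to $[s,s+c]$. By the second identity, they also have the same first moment on $[s,s+c]$. Hence $G$ and $G'$ vanish on $[0,s]$ and on $[s+c,\infty)$.

Since $\rho<\theta$, the signs of $G''=\mu-K$ on $(s,r)$, $(r,s+\theta c)$ and $(s+\theta c,s+c)$ are $+,-,+$. So $G\ge0$ on the outer two intervals by convexity, and then on the middle one by concavity. Also $G$ vanishes on the support of $dv'$. By Proposition 2.1, $g_c$ is matched.

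Finally, $DI$ and $-qMI$ are continuous in $c$ and tend to 0 as $c\to0$. As $c\to\infty$, $\theta\to1/2$, and they are asymptotic to $q^2c^5/12$ and $q^2c^5/60$. Each therefore takes the value $p$. □

For $z=c/r\le3+\sqrt3$, the required integrals are
$$I=\frac{2qr^3z^2}{\sqrt3},\qquad D=qr^2\Big\{\frac{z^2-z^3/18}{\sqrt3}-\frac13\Big\},\qquad\|g_c\|^2=q^2r^5\Big\{\frac{2z^4}3-\frac{2z^5}{45}\Big\}.$$
The uniform kernel is on its MSE-optimal bandwidth when $q^2r^5=9p/8$, and its limit in (2.2) is then $5q^2r^4/9$. Cases (i) and (ii) occur at $z\cong1.2435$ and $z\cong3.911$, which gives
$$V\cong0.086\,(5q^2r^4/9),\qquad L\cong0.596\,(5q^2r^4/9).\tag{4.3}$$

For a general base, an explicit extremal is not needed.

PROPOSITION 4.4. *For every base there is a sequence $(K_j,\tau_j)$ in $\mathcal K(\mu)\times(0,\infty)$ such that*
$$V(p,q)=\inf_j\Phi(K_j,\tau_j;p,q)\quad\text{for all }p,q\ge0 .$$

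PROOF. $\Phi$ depends on $(K,\tau)$ only through $(M(K),\|K\|,\tau)$, and it does so continuously. The set of these triples has a countable dense subset. It therefore suffices to show that $\inf_{K,\tau}\Phi\le V$.

If $pq=0$, take $K=K_0(t/c)/c$. Let $c\to\infty$ if $q=0$, or $c\to0$ if $p=0$, and then let $\tau\to0$. If $p,q>0$ and $\mu=\delta_0$, use Proposition 4.2.

In the remaining case, $p,q>0$ and $\mu$ has a bounded density $k$. For $w>0$ and $0\le H\in C_c^\infty$, the kernel $K=k-H''/w$ lies in $\mathcal K(\mu)$. With $\tau=1/w$, $\log\Phi$ equals the convex functional
$$J(w,H)=-2\log w-2-2qM(k)w+4q\int H+p\|wk-H''\|^2 .$$
Apply (4.2) with one fixed $g$ having $D(g)>0$. This shows that $J$ is bounded below, and that it tends to infinity uniformly in $H$ as $w\to0$ or $w\to\infty$. So there is a minimizing sequence $(w_i,H_i)$ with $w_i\to w\in(0,\infty)$.

Put $g_i=p(w_ik-H_i'')$. At the midpoint of the $i$-th and $j$-th terms, $J$ is below the average of its two values by at least $\|g_i-g_j\|^2/(4p)$. Hence $g_i$ converges in $L^2$ to some $g$. Then $\int H_i$ converges to some $\eta$, since $J$ and all its other terms converge.

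Perturb the minimizing sequence in three ways, letting first $i\to\infty$ and then $\varepsilon\to0$.

(a) Replacing $H_i$ by $H_i+\varepsilon H$, with $\varepsilon>0$, gives $\int gH''\le2q\int H$ for all $0\le H\in C_c^\infty$. So $g''\le2q$ as a distribution, and $g$ has a version in $\mathcal G_q$.

(b) Replacing $w_i$ by $w_i\pm\varepsilon$ gives $D(g)=1/w$.

(c) Replacing $(w_i,H_i)$ by $(1\pm\varepsilon)(w_i,H_i)$ gives $-2-2qM(k)w+4q\eta+2\|g\|^2/p=0$.

Consequently, $\inf J=2\log D(g)-\|g\|^2/p\le\log V$. □

## 5. An estimator that attains the bound

The construction starts from a kernel in $\mathcal K(\mu)$ and subtracts a product of two conditionally independent factors. One factor has a nonnegative mean under every density. The mean of the other has the sign of $f''$. The subtraction therefore preserves (2.1) exactly, whatever errors are made in tuning it.

DEFINITION 5.1. Put $h=n^{-1/9}$, $\ell=\log\log n$ and $N=\lfloor n^{0.99}/4\rfloor$. Let $m$ be the largest even integer not exceeding $n-2N$. Take disjoint subsamples $S_1,S_2,S_3$ of sizes $N,N,m$.

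Let $\kappa$ be a symmetric kernel with $M(\kappa)=0$, and let $\omega$ be a symmetric probability density in $C_c^\infty$. Both are supported in $(-1/2,1/2)$. Define
$$P=\frac1{Nh}\sum_{S_1}\kappa\Big(\frac{X_i-x}h\Big),\qquad Q_\nu=\frac1{2Nh^3}\sum_{S_\nu}\omega''\Big(\frac{X_i-x}h\Big),\quad\nu=1,2 .$$
Let $\sigma=1$ if $Q_1\ge0$ and $\sigma=-1$ otherwise, and let $W=Q_2/\max(|Q_1|,h)$.

For the sequence in Proposition 4.4, let $J_n$ be the largest $J\le n$ such that, for all $j\le J$,
$$|K_j|\le\ell\,1_{[-\ell,\ell]},\qquad1/\ell\le\tau_j\le\ell .$$
Then $J_n\to\infty$. Let $(K,\tau)$ be the first pair that minimizes $\Phi(K_j,\tau_j;P,|Q_1|)$ over $j\le J_n$. For the observations in $S_3$, put
$$Z_i=\frac1bK\Big(\frac{X_i-x}b\Big),\qquad Y_i=\frac{\sigma(P-Z_i)}{\tau b^2}-1,\qquad\Pi=\prod_{S_3}\Big(1+\frac{Y_i}m\Big).$$
With bars denoting averages over $S_3$,
$$T_n^*(x)=\bar Z-\tau b^2\,W\,(\Pi-1-\bar Y).$$
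This definition applies once $N\ge1$, $J_n\ge1$, $\mu$ is supported in $[-\ell,\ell]$ and $\ell b<h/2$. For the finitely many other $n$, use $\hat f_{K_0}$.

Below, $E_1$ and $\mathrm{Var}_1$ are conditional on $S_1$, which determines $P,Q_1,\sigma,K$ and $\tau$.

PROPOSITION 5.1. *For all large $n$, $T_n^*$ shifts mass at width $n^{-1/9}$. In particular, the sequence is mass shifting.*

PROOF. For each $n$, $T_n^*$ is bounded. Put $u=E_1Y_i$. By independence,
$$E_1T_n^*(x)=\int f(x+bt)K(t)dt-\frac{\tau b^2\,E_fQ_2}{\max(|Q_1|,h)}\Big[\Big(1+\frac um\Big)^m-1-u\Big].$$
Since $m$ is even, $(1+u/m)^m$ is convex on $R$ and lies above its tangent $1+u$. So the bracket is nonnegative. Also $E_fQ_2=\frac12\int f''(x+ht)\omega(t)dt$.

On $CU(h)$, the first term is at most $A_nf(x)$ and $E_fQ_2>0$. On $CD(h)$, both inequalities are reversed. Averaging over $S_1$ gives (2.1). Finally, (2.1) at one width implies (2.1) at every larger width. □

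PROPOSITION 5.2. *For every base, every $f\in\mathcal F$ and every $x$, the estimator $T_n^*$ satisfies*
$$n^{4/5}\mathrm{MSE}(x)\to V(p,q),\qquad n^{4/5}\mathrm{MISE}\to\int V(f(x),|f''(x)|/2)\,dx .$$

PROOF. By Section 3 and Proposition 5.1, only upper bounds are needed. Fix $f$. The symbol $\epsilon_n$ denotes any quantity bounded in absolute value by $Cn^{-\gamma}$ for some $\gamma>0$, uniformly in $x$ and in $j\le J_n$.

The restrictions in Definition 5.1 give $|M(K)|/\tau\le\ell^5$ and $\|K\|^2/\tau^2\le2\ell^5$. So, on bounded sets of $(p,q)$, $\Phi$ and its first derivatives in $(p,q)$ are bounded by $\exp(C\ell^5)=n^{o(1)}$. Factors of this size are absorbed in $\epsilon_n$.

Put
$$\Delta=(P-p)/b^2,\qquad R_1=(\bar Z-p)/b^2,\qquad R_2=\Delta-\sigma\tau\Pi .$$
Since $\tau b^2(1+\bar Y)=\sigma(P-\bar Z)$,
$$\{T_n^*(x)-p\}/b^2=(1-\sigma W)R_1+\sigma WR_2 .\tag{5.1}$$
Given $S_1$, $W$ is independent of $(R_1,R_2)$.

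*Conditional moments.* Taylor's formula gives
$$(E_1Z_i-p)/b^2=M(K)f''(x)/2+\epsilon_n,\qquad\mathrm{Var}_1(Z_i)/(mb^4)=p\|K\|^2+\epsilon_n .$$
Hence, with $u=E_1Y_i$ and $d=\mathrm{Var}_1(Y_i)/m$,
$$E_1R_1^2=q^2M(K)^2+p\|K\|^2+\epsilon_n,\tag{5.2}$$
$$u=-1+\frac{\sigma\{\Delta-M(K)f''(x)/2\}}\tau+\epsilon_n,\qquad d=\frac{p\|K\|^2}{\tau^2}+\epsilon_n .\tag{5.3}$$
Moreover, $E_1\Pi^2=\{(1+u/m)^2+d/m\}^m$. This yields two bounds:
$$E_1\Pi^2\le\exp(2u+u^2/m+d),\qquad E_1\Pi^2\le\exp(2|u|+d).\tag{5.4}$$

*The pilot estimates.* Uniformly in $x$, $P$ has bias $O(h^4)$ and variance $O(1/(Nh))$. As estimators of $f''(x)/2$, the $Q_\nu$ have bias $O(h^2)$ and variance $O(1/(Nh^5))$. The individual terms of $P$ and $Q_\nu$ are $O(1/(Nh))$ and $O(1/(Nh^3))$, respectively. Let
$$\Omega=\{|\Delta|\le n^{-1/45},\ |Q_1-f''(x)/2|\le n^{-1/6}\}.$$
Since $h^4/b^2=n^{-2/45}$ and $h^2=n^{-2/9}$, Bernstein's inequality gives
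$$\Pr(\Omega^c)\le C\exp(-n^{1/45}).\tag{5.5}$$

Further, $\Delta-E_f\Delta$ is a sum of independent centered terms, each of size $\epsilon_n$, with total variance $\epsilon_n$. Also $E_f\Delta=\epsilon_n$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $E_fe^{4\ell|\Delta|}\le C$.

*The contribution of $\Omega^c$.* We always have $E_1W^2\le C/h^2$. By (5.1)–(5.3) and the second bound in (5.4),
$$b^{-4}E_1\{T_n^*(x)-p\}^2\le Cn\,e^{2\ell|\Delta|}.$$
By Cauchy–Schwarz and (5.5), the expectation of this quantity over $\Omega^c$ is $\epsilon_n$.

*The contribution of $\Omega$.* On $\Omega$, $\sigma f''(x)/2=q+O(n^{-1/6})$, because the signs can differ only if $q\le n^{-1/6}$. Thus $u=-1-qM(K)/\tau+\epsilon_n$. Put $V_n(x)=\min_{j\le J_n}\Phi(K_j,\tau_j;p,q)$. The first bound in (5.4), followed by the choice of $(K,\tau)$, gives
$$E_1R_2^2\le\Phi(K,\tau;p,q)+\epsilon_n\le V_n(x)+\epsilon_n .\tag{5.6}$$

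Let $\lambda=q/\max(q,h)$, which lies in $[0,1]$. On $\Omega$, $E_1(\sigma W)=\lambda+O(n^{-1/6}/h)$ and $\mathrm{Var}_1W=O(1/(Nh^7))$. So $E_1(\sigma W-\lambda)^2=\epsilon_n$. Equation (5.1), conditional independence and convexity now give
$$b^{-4}E_1\{T_n^*(x)-p\}^2\le(1-\lambda)E_1R_1^2+\lambda E_1R_2^2+\epsilon_n .$$
If $q\ge h$, then $\lambda=1$ and (5.6) applies. If $q<h$, then $qM(K)=\epsilon_n$. In that case, (5.2) and the inequality $y\le e^{y-1}$ at $y=p\|K\|^2/\tau^2$ give $E_1R_1^2\le e\,\Phi(K,\tau;p,q)+\epsilon_n$. Altogether, uniformly in $x$,
$$n^{4/5}\mathrm{MSE}(x)\le\begin{cases}V_n(x)+\epsilon_n&\text{if }q\ge h,\\ eV_n(x)+\epsilon_n&\text{if }q<h.\end{cases}\tag{5.7}$$

*Passage to the limit.* By Proposition 4.4, $V_n(x)\to V(p,q)$. If $q>0$, the first case of (5.7) eventually applies. If $q=0$, then $V=0$. This proves the pointwise assertion.

Finally, $V_n(x)\le\Phi(K_1,\tau_1;p,q)$ is bounded in $x$. At distance greater than $h$ from the support of $f$, $\bar Z=Q_2=0$, so $T_n^*(x)=f(x)=0$. Dominated convergence gives the assertion for MISE. □

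COROLLARY 5.1. *For each $f\in\mathcal F$, the minimum of $\liminf n^{4/5}\mathrm{MISE}$ over all bias reversing sequences is*
$$\tfrac14(12/e)^{4/5}\int f^{4/5}\,|f''/2|^{2/5}.$$
*Where $ff''\ne0$, the corresponding minimum for $\mathrm{MSE}(x)$ is $(320/e^4)^{1/5}\mathcal E(p,q)$. One sequence attains all these minima.*

PROOF. Combine Corollary 3.1 with Propositions 3.1, 4.2, 5.1 and 5.2. □

Equation (5.1) shows how the optimum is reached. Where $f''\ne0$, $T_n^*$ is close to $P-\sigma\tau b^2\Pi$. The fourth order pilot $P$ is negligibly far from $f(x)$ on the scale $n^{-2/5}$, so all of the limiting error comes from the term that guarantees the direction of the shift. The estimator $T_n^*$ serves to prove sharpness. It need not be a density, and no claim is made about its performance for moderate $n$.
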